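\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dm}{d_{\min}}
\newcommand{\thit}{t_{\rm hit}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Sharp Finite-Time Accuracy of Temporal-Difference Learning\\ for Every Constant Step-Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Temporal-difference (TD) learning is the basic model-free method for evaluating a policy. The sharpest known max-norm guarantees for its tabular version require small step-sizes, cover only accuracies $\varepsilon\le1$, and lose several logarithmic factors. We give bounds for every step-size $\alpha\in(0,1]$. Let $H$ be the effective horizon, $\dm$ the smallest stationary probability, $\delta$ the failure probability, and $L=\log(4/(\dm\delta))$. With i.i.d.\ observations, every coordinate of the iterate is sub-Gaussian with variance proxy $\alpha H^2$. Along a single Markov trajectory, the steady-state bias is $O(\alpha H\log(e/\dm))$ and the max-norm error floor is $O(H\sqrt{\alpha L})$, whatever the mixing time. Consequently, with piecewise constant step-sizes, TD-learning reaches any accuracy $\varepsilon\le H$ after $O(H^3L/(\dm\varepsilon^2))$ transitions plus a hitting-time burn-in. A lower bound matches the leading term up to a universal constant.
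\end{abstract}

\begin{keyword}
Reinforcement learning, TD-learning, finite-time analysis, Markovian observations, minimax sample complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}
Temporal-difference (TD) learning~\cite{sutton} estimates the value function of a policy from observed transitions, and most value-based reinforcement learning methods are built on it. Its asymptotic convergence has long been understood~\cite{jaakkola,tsitsiklis}, and attention has moved to its error after finitely many updates. Consider the tabular algorithm with $n$ states, discount factor $\gamma$, effective horizon $H=1/(1-\gamma)$, and smallest stationary probability $\dm$. For i.i.d.\ observations and any constant step-size $\alpha\in(0,1)$, Lee and Kim~\cite[Theorem~1]{leekim} proved
\begin{align}
\E\|V_k-V^\pi\|_2\le 6n\sqrt{\frac{\alpha H^3}{\dm}}+n\rho^k\|V_0-V^\pi\|_2,\qquad \rho=1-\alpha\dm(1-\gamma).\label{eq:leekim}
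\end{align}
Peng~\cite{peng} recently obtained max-norm guarantees along a single trajectory that are minimax optimal up to logarithms. They use step-sizes at most $1-\gamma$ and cover accuracies $\varepsilon\le1$, although values are of order $H$.

In this paper, we obtain sharp bounds without these restrictions. Let $\delta$ be the failure probability and $L=\log(4/(\dm\delta))$.
\begin{enumerate}
\item In the setting of~\eqref{eq:leekim}, Theorem~\ref{thm:final} gives
\[
\E\|V_k-V^\pi\|_2^2\le n\alpha H^2+\rho^{2k}\|V_0-V^\pi\|_2^2,
\]
together with a Gaussian tail bound in the max-norm.
\item In the same setting, the averaged iterate has no error floor. With $\alpha=1/2$ and no tuning, it reaches any max-norm accuracy $\varepsilon\le H$ after $48H^3\log(2n/\delta)/(\dm\varepsilon^2)$ samples (Theorem~\ref{thm:avg}).
\item Our main result, Theorem~\ref{thm:markov}, concerns a single trajectory of any irreducible chain. For every $\alpha\in(0,1]$, the max-norm error is at most $12H\sqrt{\alpha L}$ plus an exponentially decaying term. The resulting sample complexity has leading term $O(H^3L/(\dm\varepsilon^2))$ for all $\varepsilon\le H$. This extends the range $\varepsilon\le1$ of~\cite{peng} and removes two of the three logarithms in its leading term.
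\end{enumerate}
Theorem~\ref{thm:lower} shows that the floor $n\alpha H^2$ and both leading sample counts, including their logarithms, are optimal in the worst case up to universal constants.

The analysis starts from an identity: TD-learning with step-size $\alpha$ is an average of unit-step runs, each of which keeps a given sample with probability $\alpha$. This makes the iterate concentrate like a mean of $1/\alpha$ independent bounded variables. Along a trajectory we need two further tools. One is an exponential inequality that gives the same concentration for dependent samples. The other is an entropy estimate that controls the bias caused by the dependence.

\section{Related works}
Finite-time mean-squared error bounds for TD-learning with linear function approximation were given in~\cite{bhandari,srikant,lakshmi}, and high-probability bounds for averaged iterates in~\cite{samsonov}. The work~\cite{leekim} treated the tabular algorithm as a Schur-stable linear system, which allows every $\alpha\in(0,1)$. For the same step-sizes, \cite{sharifnassab} bounded the stationary-weighted absolute error under independent sampling.

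In the max-norm, the cubic dependence of the minimax sample complexity on $H$ goes back to~\cite{azar,pananjady}. With a generative model, model-based estimators attain it up to logarithms over the full accuracy range~\cite{libarrier}. For $\varepsilon\le1$, \cite{liq} proved that synchronous TD-learning does so as well. Along a trajectory, the cubic rate was obtained with variance reduction in~\cite{liasync} and for the ordinary algorithm in~\cite{peng}. The latter analysis was extended to distributional TD-learning in~\cite{kaya}. The $O(\alpha)$ bias of constant step-size methods under Markovian data was studied through the reversed chain in~\cite{huo}.

The closest work is~\cite{peng}. Reading the trajectory backward, describing the initialization error by an auxiliary particle, and measuring the burn-in by hitting times all appear there. We also use Finner's inequality~\cite{finner} in the way it is used for read-$k$ families in~\cite{gavinsky}, a form of the total-variance argument of~\cite{azar}, and the classical moment arguments of Kac and Khas'minskii~\cite{fitzsimmons}. To our knowledge, Lemmas~\ref{lem:subg}, \ref{lem:transfer}, \ref{lem:entropy} and~\ref{lem:bias} are new.

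\section{Preliminaries}

\subsection{Notation}
We write $e_s$ for the $s$-th basis vector, $\mathbf 1$ for the all-ones vector, and $\log$ for the natural logarithm. Matrix norms are induced norms. For a measure $\omega$ and a function $g$ on a finite set, $\omega(g)=\sum_z\omega(z)g(z)$, and $g\omega$ is their pointwise product. For a kernel $Q$, the measure $\omega Q$ is defined by $(\omega Q)(g)=\omega(Qg)$. For nonnegative measures of any mass, $\KL(\omega\|\omega')=\sum_{z:\omega(z)>0}\omega(z)\log(\omega(z)/\omega'(z))$.

A random variable $Y$ is \emph{sub-Gaussian with proxy $v$} if $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2v/2}$ for all real $\lambda$. In that case ${\rm Var}(Y)\le v$ and $\PP[|Y-\E Y|>\sqrt{2vu}]\le2e^{-u}$. By Hoeffding's lemma, a variable with values in $[-H,H]$ has proxy $H^2$.

\subsection{Markov decision problem}
Consider a finite Markov decision process with state space $\mathcal S$, $n=|\mathcal S|$, transition probabilities $P(s'|s,a)$, rewards $r(s,a,s')$, and discount factor $\gamma\in[0,1)$. A fixed policy $\pi$ induces a state transition matrix $P^\pi$ and a value function $V^\pi(s)=\E[\sum_{k\ge0}\gamma^kr(s_k,a_k,s_{k+1})\mid s_0=s]$.

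A \emph{transition} is a triple $z=(s,a,s')$ with $\pi(a|s)P(s'|s,a)>0$. We put $z^-=s$ and $z^+=s'$, and denote by $p_y$ the law of the transition out of state $y$. The Bellman equation says that
\begin{align}
\xi(z):=r(z)+\gamma V^\pi(z^+)-V^\pi(z^-)\quad\text{satisfies}\quad p_y(\xi)=0\quad\text{for all }y\in\mathcal S.\label{eq:bellman}
\end{align}

\subsection{TD-Learning}
Given transitions $z_k=(s_k,a_k,s_k')$, TD-learning performs the update
\begin{align}
V_{k+1}=V_k+\alpha e_{s_k}\{r(z_k)+\gamma V_k(s_k')-V_k(s_k)\}.\label{eq:td}
\end{align}
The following conditions hold throughout. They are implied by those of~\cite{leekim}.
\begin{assumption}
The step-size satisfies $\alpha\in(0,1]$. The matrix $P^\pi$ is irreducible, with stationary distribution $d$. The rewards satisfy $|r|\le1$, and $V_0$ is deterministic with $\|V_0\|_\infty\le H$.
\end{assumption}
Let $\mu=\sum_yd(y)p_y$. In the \emph{i.i.d.\ model}, the $z_k$ are independent with law $\mu$. In the \emph{Markovian model}, they form one trajectory under $\pi$, so that $s_k'=s_{k+1}$. The initial state is arbitrary and the chain may be periodic.
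\begin{definition}
For $\delta\in(0,1)$, we set $\dm=\min_sd(s)$ and
\[
\rho=1-\frac{\alpha\dm}{H},\qquad L_0=\log\frac e{\dm},\qquad L=\log\frac4{\dm\delta},\qquad
\thit=\max_{x,y}\E[\min\{k\ge1:s_k=y\}\mid s_0=x],
\]
where the last expectation refers to the chain $P^\pi$. Note that $1\le L_0\le L$ and $n\le1/\dm$.
\end{definition}

\section{Subsampled Linear System Model of TD-learning}
The error $x_k=V_k-V^\pi$ obeys
\begin{align}
x_{k+1}=A_kx_k+\alpha\xi(z_k)e_{s_k},\qquad A_k=I-\alpha e_{s_k}(e_{s_k}-\gamma e_{s_k'})^\top.\label{eq:system}
\end{align}
Each $A_k$ has nonnegative entries and $\|A_k\|_\infty\le1$. When $z_k\sim\mu$, its mean is $A=I-\alpha D(I-\gamma P^\pi)$, where $D={\rm diag}(d)$.

\begin{lemma}\label{lem:mean}
We have $\|A\|_\infty\le\rho$ and $\|A\|_2\le\rho$. In the i.i.d.\ model, $\E[x_k\mid z_0,\ldots,z_{t-1}]=A^{k-t}x_t$ for $t\le k$.
\end{lemma}
\begin{proof}
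The matrix $A$ is nonnegative, and its $s$-th row sums to $1-\alpha(1-\gamma)d(s)\le\rho$, as observed in~\cite{leekim}. Since $d^\top P^\pi=d^\top$, its $s$-th column has the same sum. Hence $\|A\|_2^2\le\|A\|_1\|A\|_\infty\le\rho^2$. The last claim follows from~\eqref{eq:bellman} and~\eqref{eq:system}.
\end{proof}

Let $\mathcal T_z$ be the unit-step update, which overwrites the coordinate $z^-$ of a vector $V$ by $r(z)+\gamma V(z^+)$. For $B\subseteq\{0,\ldots,k-1\}$, let $U^B$ be the result of applying the maps $\mathcal T_{z_j}$, $j\in B$, to $V_0$ in increasing order of $j$.

\begin{lemma}[Subsampling identity]\label{lem:bag}
For any sequence of transitions,
\[
V_k=\sum_{B\subseteq\{0,\ldots,k-1\}}\alpha^{|B|}(1-\alpha)^{k-|B|}U^B,\qquad\|U^B\|_\infty\le H.
\]
In particular, $\|V_k\|_\infty\le H$ and $\|x_k\|_\infty\le2H$.
\end{lemma}
\begin{proof}
The update is $V_{k+1}=(1-\alpha)V_k+\alpha\mathcal T_{z_k}V_k$. The affine map $\mathcal T_z$ commutes with convex combinations, and it preserves $[-H,H]^n$ because $1+\gamma H=H$. Both claims follow by induction.
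\end{proof}

\section{Finite-Time Error Analysis: Final Iteration}
This section and the next concern the i.i.d.\ model. We use Finner's generalization of H\"older's inequality~\cite{finner}. Let $z_0,\ldots,z_{k-1}$ be independent, let $g_B>0$ be a bounded function of $(z_j)_{j\in B}$, and let the weights $w_B\ge0$ satisfy $\sum_{B\ni j}w_B=1$ for every $j$. Then
\begin{align}
\E\prod_Bg_B^{w_B}\le\prod_B(\E g_B)^{w_B}.\label{eq:finner}
\end{align}

\begin{lemma}\label{lem:subg}
In the i.i.d.\ model, $V_k(s)$ is sub-Gaussian with proxy $\alpha H^2$ for every $k$ and $s$.
\end{lemma}
\begin{proof}
Take $w_B=\alpha^{|B|-1}(1-\alpha)^{k-|B|}$, so that $\sum_{B\ni j}w_B=1$ and $\sum_Bw_B=1/\alpha$. Take $g_B=\exp(\alpha\lambda(U^B(s)-\E U^B(s)))$. By Lemma~\ref{lem:bag}, the left side of~\eqref{eq:finner} is $\E\exp(\lambda(V_k(s)-\E V_k(s)))$. By Hoeffding's lemma, the right side is at most $(e^{\alpha^2\lambda^2H^2/2})^{1/\alpha}$.
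\end{proof}

\begin{theorem}\label{thm:final}
In the i.i.d.\ model, for every $\alpha\in(0,1]$ and $k\ge0$,
\begin{align}
\E\|V_k-V^\pi\|_2^2\le n\alpha H^2+\rho^{2k}\|V_0-V^\pi\|_2^2.\label{eq:final2}
\end{align}
Moreover, with probability at least $1-\delta$,
\[
\|V_k-V^\pi\|_\infty\le H\sqrt{2\alpha\log(2n/\delta)}+\rho^k\|V_0-V^\pi\|_\infty.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mean}, $x_k=(V_k-\E V_k)+A^kx_0$, and $\|A^kx_0\|\le\rho^k\|x_0\|$ in both norms. Since $\E\|x_k\|_2^2=\sum_s{\rm Var}(V_k(s))+\|A^kx_0\|_2^2$, Lemma~\ref{lem:subg} gives~\eqref{eq:final2}. The same lemma and a union bound over the states give the second claim.
\end{proof}

\section{Finite-Time Error Analysis: Averaged Iteration}
For the average $\bar V_k=\frac1k\sum_{i=0}^{k-1}V_i$, the step-size disappears from the stochastic term.

\begin{theorem}\label{thm:avg}
In the i.i.d.\ model, for every $\alpha\in(0,1]$ and $k\ge1$,
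\[
\E\|\bar V_k-V^\pi\|_2^2\le\frac{6nH^3}{\dm k}+\left(\frac{H\|V_0-V^\pi\|_2}{\alpha\dm k}\right)^2.
\]
Moreover, with probability at least $1-\delta$,
\[
\|\bar V_k-V^\pi\|_\infty\le\sqrt{\frac{12H^3\log(2n/\delta)}{\dm k}}+\frac{2H^2}{\alpha\dm k}.
\]
If $\alpha\ge1/2$ and $0<\varepsilon\le H$, the last bound is at most $\varepsilon$ for all $k\ge48H^3\log(2n/\delta)/(\dm\varepsilon^2)$.
\end{theorem}
\begin{proof}
Put $g=1/(1-\rho)=H/(\alpha\dm)$, $b=\lceil g\rceil$, and $\mathcal F_t=\sigma(z_0,\ldots,z_{t-1})$. Lemma~\ref{lem:mean} gives $\|\E\bar V_k-V^\pi\|\le g\|x_0\|/k$ in both norms.

For a fixed state $s$, the variable $k(\bar V_k(s)-\E\bar V_k(s))$ is the sum of the $\lceil k/b\rceil$ martingale differences
\[
\Delta_t=\sum_{i<k}\big(\E[V_i(s)|\mathcal F_{t+b}]-\E[V_i(s)|\mathcal F_t]\big),\qquad t=0,b,2b,\ldots,\quad t<k.
\]
Fix $t$ and write $\tilde V_i=V_i-\E[V_i|\mathcal F_t]$. The $i$-th summand is zero for $i\le t$, is $\tilde V_i(s)$ for $t<i<t+b$, and is $(A^{i-t-b}\tilde V_{t+b})(s)$ for $i\ge t+b$. Thus $\Delta_t$ is a deterministic nonnegative combination of variables $\tilde V_i(y)$, with total weight at most $\min\{k,b-1+g\}\le w:=\min\{k,2g\}$.

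Given $\mathcal F_t$, each $\tilde V_i(y)$ has proxy $\alpha H^2$, by Lemma~\ref{lem:subg} with initial vector $V_t$. By convexity of the exponential, $\Delta_t$ has conditional proxy $w^2\alpha H^2$. Since $\lceil k/b\rceil w^2\le(k/g)4g^2+2gk=6gk$, the variable $\bar V_k(s)$ has proxy $6g\alpha H^2/k=6H^3/(\dm k)$. The two bounds follow as in Theorem~\ref{thm:final}, and the last claim follows by substitution.
\end{proof}

The max-norm bounds of Theorems~\ref{thm:final} and~\ref{thm:avg} do not use stationarity of $d$, so they hold for any positive sampling distribution. They also hold for synchronous TD-learning with $\dm$ replaced by $1$: treat each sweep as one sample, so that $A=(1-\alpha)I+\alpha\gamma P^\pi$.

\section{Finite-Time Error Analysis: Markovian Observations}
Along a trajectory, \eqref{eq:finner} is unavailable and the iterates are biased. Nevertheless, the error floor keeps the same form.

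\begin{theorem}\label{thm:markov}
Consider the Markovian model, and let $t_\alpha=H/(\alpha\dm)+\thit L$. For every $\alpha\in(0,1]$, every initial state, and every $k\ge0$, with probability at least $1-\delta$,
\begin{align}
\|V_k-V^\pi\|_\infty\le12H\sqrt{\alpha L}+2\exp\left(-\frac k{140\,t_\alpha}\right)\|V_0-V^\pi\|_\infty.\label{eq:markov}
\end{align}
Moreover, if $s_0\sim d$, then $\limsup_{k\to\infty}\|\E V_k-V^\pi\|_\infty\le16\alpha HL_0$.
\end{theorem}

\subsection{The reversed trajectory and the particle}
Let $(z_t)_{t\in\mathbb Z}$ be a two-sided stationary trajectory. Fix a time $k$, and put $X_j=s_{k-j}$ and $Z_j=z_{k-j}$, so that $Z_j^-=X_j$ and $Z_j^+=X_{j-1}$. The reversed process is an irreducible Markov chain with stationary distribution $d$. Given $X_0,Z_1,\ldots,Z_{j-1}$, the transition $Z_j$ has law $p^*_{X_{j-1}}$, where
\[
p_x^*(z)=\mu(z)\mathbf 1\{z^+=x\}/d(x).
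\]
For $X_0=x$ and $\tau=\min\{j\ge1:X_j=y\}$, let $q_{x,y}$ be the law of $(Z_\tau,\tau)$ and $m(x,y)$ the mean of $\tau$. For a function $g$ of a transition, $q_{x,y}(g)$ denotes the mean of $g(Z_\tau)$. A transition with $z^-=z^+$ is a \emph{loop}. Define
\[
\chi(z)=\mathbf 1\{z^-\ne z^+\},\quad(\Pi g)(z)=p_{z^+}(g),\quad(Qg)(z)=\chi(z)q_{z^-,z^+}(g),\quad h(z)=\chi(z)m(z^-,z^+).
\]

\begin{lemma}\label{lem:exc}
For all states $x,y$ and all functions $g$,
\[
q_{y,y}(g)=p_y(g),\quad p_y^*(Qg)=p_y(\chi g),\quad p_y^*(h)\le m(y,y)=\frac1{d(y)},\quad m(x,y)\le2\thit.
\]
In particular, $\mu Q=\chi\mu$.
\end{lemma}
The proof is in~\ref{app:exc}.

Place a particle at a state $s$. A step $j\ge1$ is an \emph{encounter} if $X_j$ is the current position of the particle. Let $T_1<T_2<\cdots$ be the encounters, put $T_0=0$, and call $M_l=(Z_{T_l},T_l-T_{l-1})$ the \emph{mark} of the $l$-th encounter. Let $C_1,C_2,\ldots$ be independent Bernoulli$(\alpha)$ coins, independent of the trajectory. If $C_l=1$, the particle \emph{selects} $M_l$ and moves to $Z_{T_l}^+$. Otherwise it stays.

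Denote the selected marks by $(f_0,\ell_0),(f_1,\ell_1),\ldots$, so that $f_0^-=s$ and $f_{i+1}^-=f_i^+$. Let $N_j$ be the number of selections in the first $j$ steps, and $Y_j$ the position after step $j$. Almost surely $N_j\to\infty$. We write $\av{\cdot}$ for the average over the coins with the trajectory fixed, and $\E_{x,s}$ for the expectation over both, given $X_0=x$.

By induction on $j$, any sequence obeying~\eqref{eq:td} satisfies
\[
V_k(s)=\av{\sum_{i<N_j}\gamma^ir(f_i)+\gamma^{N_j}V_{k-j}(Y_j)}.
\]
Starting from the zero vector at time $k-j$ and letting $j\to\infty$ gives a stationary solution $V^\circ$ of~\eqref{eq:td}. With $\Phi_{k,t}=A_{k-1}\cdots A_t$, we have
\begin{align}
V_k^\circ(s)=\av G,\qquad G:=\sum_{i\ge0}\gamma^ir(f_i),\qquad(\Phi_{k,k-j}\mathbf 1)(s)=\av{\gamma^{N_j}}.\label{eq:rep}
\end{align}

Suppose the reversed chain is at $x$ and the particle is at $y$. With probability $\alpha$ the first encounter is selected. Otherwise, the selected mark comes from a complete excursion from $y$ to $y$. By the strong Markov property, the next selected mark therefore has law
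\begin{align}
\kappa_{x,y}=\alpha q_{x,y}+(1-\alpha)q_{y,y}.\label{eq:kappa}
\end{align}
Thus $(f_0,\ell_0)\sim\kappa_{x,s}$ and, given the earlier selected marks, $(f_{i+1},\ell_{i+1})\sim\kappa_{f_i^-,f_i^+}$.

\subsection{Concentration, bias, and forgetting}
The first lemma replaces Finner's inequality. It involves no mixing parameter.

\begin{lemma}\label{lem:transfer}
Let $F$ be a bounded function of finitely many selected marks. For all $x$ and $s$,
\[
\E_{x,s}\exp(\av F/\alpha)\le\big(\E_{x,s}e^F\big)^{1/\alpha}.
\]
The inequality extends to uniform limits and to nonnegative increasing limits of such functions.
\end{lemma}
The proof is in~\ref{app:transfer}. Since $|G|\le H$, taking $F=\alpha\lambda(G-\E_{x,s}G)$ and applying Hoeffding's lemma shows that
\begin{align}
\text{given }s_k=x,\quad V_k^\circ(s)\text{ has mean }\E_{x,s}G\text{ and is sub-Gaussian with proxy }\alpha H^2.\label{eq:subgM}
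\end{align}

It remains to compare $\E_{x,s}G$ with $V^\pi(s)$. By~\eqref{eq:kappa}, each move of the particle may deviate from the true dynamics with probability $\alpha$. There are about $H$ relevant moves, each affecting the return by up to order $H$, which suggests a bias of order $\alpha H^2$. However, Lemma~\ref{lem:exc} shows that, apart from loops, the deviations cancel if the particle enters each state $y$ through a transition with law $p_y^*$. The next lemma bounds the total departure from this situation by $L_0$, regardless of $H$.

Let $\alpha\le1/2$, $\beta=\alpha/(1-\alpha)$, and $X_0=s$. Define the measures
\[
\nu(z)=\sum_{i\ge0}\gamma^i\PP_{s,s}[f_i=z],\qquad\omega=\gamma(1-\alpha\chi)\nu,\qquad\bar\omega=\sum_y\omega^+(y)p_y^*,
\]
where $\omega^+(y)=\omega\{z:z^+=y\}$. The mass of $\nu$ is $H$, while $\omega$ and $\bar\omega$ have equal mass at most $H$. By~\eqref{eq:kappa} and Lemma~\ref{lem:exc}, the chain $(f_i)$ has initial law $p_s$ and kernel $(1-\alpha\chi)\Pi+\alpha Q$. Since $\gamma\alpha\chi\nu=\beta\chi\omega$, this gives
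\begin{align}
\nu=p_s+\omega\Pi+\beta\,\omega Q.\label{eq:balance}
\end{align}

\begin{lemma}[Entropy estimate]\label{lem:entropy}
If $\alpha\le1/2$, then $\KL(\omega\|\bar\omega)\le L_0$, and every function $g$ satisfies
\[
|\omega(g)-\bar\omega(g)|\le L_0\|g\|_\infty+2\sqrt{L_0\,\bar\omega(g^2)}.
\]
\end{lemma}
The proof is in~\ref{app:entropy}. The lemma has two consequences, proved in~\ref{app:bias} and~\ref{app:life}.

\begin{lemma}[Bias]\label{lem:bias}
For every $\alpha\in(0,1]$ and all $x,s$, we have $|\E_{x,s}G-V^\pi(s)|\le16\alpha HL_0$.
\end{lemma}

\begin{lemma}[Forgetting]\label{lem:life}
Suppose $\alpha L_0\le1/8$. Let $\Lambda=\sum_{j\ge0}\av{\gamma^{N_j}}$ and $c=2H/\dm+7\alpha L_0\thit$. For all $x,s$ and $u>0$,
\[
\PP_{x,s}\big[\Lambda>2c/\alpha+2(c+2\thit)u\big]\le e^{-u}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
If $\alpha L>1/16$, then~\eqref{eq:markov} follows from $\|x_k\|_\infty\le2H$. Assume $\alpha L\le1/16$. We realize the trajectory by conditioning the stationary one on the value of $s_0$. Conditioning on the state at one time increases probabilities by a factor of at most $1/\dm$, and
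\begin{align}
ne^{-2L}/\dm\le\delta^2/16.\label{eq:union}
\end{align}
Both $V$ and $V^\circ$ obey~\eqref{eq:td}, so $V_k-V_k^\circ=\Phi_{k,0}(V_0-V_0^\circ)$. As $\|\Phi_{k,0}\|_\infty\le1$,
\begin{align}
\|x_k\|_\infty\le\|V_k^\circ-V^\pi\|_\infty+\|V_0^\circ-V^\pi\|_\infty+\|\Phi_{k,0}\|_\infty\|x_0\|_\infty.\label{eq:split}
\end{align}

By~\eqref{eq:subgM} and Lemma~\ref{lem:bias}, for any $t$ and $s$ the bound
\[
|V_t^\circ(s)-V^\pi(s)|\le16\alpha HL+2H\sqrt{\alpha L}\le6H\sqrt{\alpha L}
\]
fails with stationary probability at most $2e^{-2L}$. By~\eqref{eq:union}, the first two terms of~\eqref{eq:split} sum to at most $12H\sqrt{\alpha L}$, except with probability $\delta^2/4$.

For the last term, apply Lemma~\ref{lem:life} with $u=2L$. Its threshold is at most $9c/(4\alpha)+8L\thit\le24t_\alpha$. Let $b=\lceil24e\,t_\alpha\rceil\le70t_\alpha$, and call the block of times $[t,t+b)$ bad if $\|\Phi_{t+b,t}\|_\infty>1/e$. Since $\av{\gamma^{N_b}}\le\Lambda/b$, identity~\eqref{eq:rep} shows that a block is bad with stationary probability at most $ne^{-2L}$. By the Markov property and~\eqref{eq:union}, it is bad with conditional probability at most $\delta^2/16$ given the trajectory up to its first state.

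There are $K=\lfloor k/b\rfloor$ complete blocks in $[0,k)$. If $K\ge1$, the probability that at least half of them are bad is at most $2^K(\delta^2/16)^{K/2}\le\delta/2$. Outside this event, and also when $K=0$,
\[
\|\Phi_{k,0}\|_\infty\le e^{-K/2}\le2e^{-k/(2b)}\le2e^{-k/(140t_\alpha)}.
\]
This proves~\eqref{eq:markov}.

Finally, let $\alpha$ be arbitrary and $s_0\sim d$. By~\eqref{eq:rep}, $\E|V_k(s)-V_k^\circ(s)|\le2H\,\E\gamma^{N_k}\to0$. The bound on the bias now follows from Lemma~\ref{lem:bias}.
\end{proof}

\begin{corollary}\label{cor:sample}
Consider the Markovian model. Let $0<\varepsilon\le H$ and $J=\lceil\log_2(2H/\varepsilon)\rceil$. The final iterate satisfies $\|V_k-V^\pi\|_\infty\le\varepsilon$ with probability at least $1-\delta$ in each of the following cases, where the implied constants are universal.
\begin{enumerate}
\item The step-size is $\alpha=\varepsilon^2/(576H^2L)$, and $k$ exceeds a threshold of order
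\[
\Big(\frac{H^3}{\dm\varepsilon^2}+\thit\Big)LJ.
\]
\item The step-size is constant on each of the $J$ stages specified below, whose total length is
\[
k=O\Big(\frac{H^3L}{\dm\varepsilon^2}+\thit J(L+\log J)\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, both terms of~\eqref{eq:markov} are at most $\varepsilon/2$ once $k\ge140t_\alpha\log(8H/\varepsilon)$.

In the second case, run the stages in the order $j=J,J-1,\ldots,1$, with step-sizes $\alpha_j$ and lengths $k_j$ given by
\[
\varepsilon_j=2^{j-1}\varepsilon,\quad L_j=L+\log(2j^2),\quad\alpha_j=\frac{\varepsilon_j^2}{576H^2L_j},\quad k_j=\Big\lceil140\log 8\,\Big(\frac H{\alpha_j\dm}+\thit L_j\Big)\Big\rceil.
\]
The initial error is at most $2H\le2\varepsilon_J$. Apply Theorem~\ref{thm:markov} conditionally at the start of stage $j$, with failure probability $\delta/(2j^2)$. It shows that the stage reduces an error of at most $2\varepsilon_j$ to at most $\varepsilon_j$. The failure probabilities sum to less than $\delta$, and the bound on $\sum_jk_j$ follows from $\sum_j4^{-j}L_j=O(L)$.
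\end{proof}

\section{Lower Bounds}
The following theorem uses a standard testing argument, in the style of~\cite{azar,pananjady}. It is proved in~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ be even and $\gamma\in[1/2,1)$. Consider the problems with $n$ states, uniform $d$, and $\thit\le2nH$.
\begin{enumerate}
\item For one such problem, in the i.i.d.\ model, $\liminf_{k\to\infty}{\rm Var}(V_k(s))\ge\alpha H^2/18$ for every $s$ and every $\alpha\in(0,1]$.
\item Let $0<\varepsilon\le H/25$ and $\delta\le1/8$. Suppose an estimator, given $k$ i.i.d.\ transitions or a trajectory of length $k$ with $s_0\sim d$, has max-norm error at most $\varepsilon$ with probability at least $1-\delta$ on every such problem. Then
\[
k\ge\frac{H^3}{1250\,\dm\varepsilon^2}\log\frac1{2\dm\delta}.
\]
\end{enumerate}
\end{theorem}

Thus the floor in~\eqref{eq:final2} is optimal within a factor of $18$. On this class, the second term in Corollary~\ref{cor:sample}(2) is at most a constant times the first. Hence Theorem~\ref{thm:avg} and Corollary~\ref{cor:sample}(2) both attain the minimax sample complexity of the class up to a universal constant.

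The factor $L_0$ in Lemma~\ref{lem:bias} cannot be replaced by a constant. Let $\gamma\ge1/2$ and $K=\lceil H\rceil$. Take states $1,\ldots,K$ with reward $0$ and states $2',\ldots,K'$ with reward $1$. State $1$ moves to $2$. A state $i\ge2$ moves to $i'$ with probability $\vartheta$, and otherwise to $\min\{i+1,K\}$. State $i'$ moves to $i-1$ with probability $\vartheta$, and otherwise stays. As $\vartheta\to0$, we have $V^\pi(1)\to0$.

In this chain, the last departure from $i+1$ before a visit to $i$ always leads to $(i+1)'$. By~\eqref{eq:kappa}, a particle arriving from $i$ at $i+1$ therefore enters $(i+1)'$ with probability tending to $\alpha$. It then remains there for any fixed number of selections with probability tending to $1-\alpha$. Hence
\[
\liminf_{\vartheta\to0}\E_{x,1}G\ge(1-\alpha)\big(1-(1-\alpha)^{K-1}\big)\gamma^KH,
\]
which is of order $\alpha H^2$ when $\alpha\le1-\gamma$. So a bias of order $\alpha H^2$ does occur, but by Lemma~\ref{lem:bias} only when $\dm$ is exponentially small in $H$.

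\section{Comparative Analysis}
Table~\ref{tab} lists the number of transitions needed for max-norm accuracy $\varepsilon$.

\begin{table}[h]
\caption{Sample counts for tabular TD-learning, up to constants. Here $N_\varepsilon=H^3/(\dm\varepsilon^2)$, with $\dm=1/n$ in the synchronous case, and $\log^j$ denotes a product of $j$ logarithmic factors.}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lllll}
\hline
Result & Observations & Iterate & Accuracy & Transitions\\
\hline
\cite[Theorem~1]{liq} & synchronous & final & $\varepsilon\le1$ & $N_\varepsilon\log^4$\\
\cite{peng} & Markovian & final & $\varepsilon\le1$ & $N_\varepsilon\log^3+\,\thit\log$\\
Theorem~\ref{thm:avg} & i.i.d. & averaged & $\varepsilon\le H$ & $N_\varepsilon\log(2n/\delta)$\\
Corollary~\ref{cor:sample}(1) & Markovian & final & $\varepsilon\le H$ & $(N_\varepsilon+\thit)\log^2$\\
Corollary~\ref{cor:sample}(2) & Markovian & final & $\varepsilon\le H$ & $N_\varepsilon L+\thit\log^2$\\
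Theorem~\ref{thm:lower} (lower bound) & both & any estimator & $\varepsilon\le H/25$ & $N_\varepsilon L$\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison with~\cite{leekim}}
Theorem~\ref{thm:final} implies $\E\|x_k\|_2\le H\sqrt{n\alpha}+\rho^k\|x_0\|_2$. This is smaller than~\eqref{eq:leekim} by a factor $6\sqrt{nH/\dm}\ge6n\sqrt H$ in the first term and by a factor $n$ in the second. The averaged bound of~\cite{leekim} has a floor of order $\sqrt\alpha$ and gives the rate $k^{-1/4}$ after tuning. Theorem~\ref{thm:avg} gives $k^{-1/2}$ for every fixed step-size.

\subsection{Comparison with~\cite{peng} and~\cite{kaya}}
In the on-policy case and for $\varepsilon\le1$, the constant step-size theorem of~\cite{peng} requires a number of transitions of order $(N_\varepsilon L^2+\thit)(L+J)$. Its decreasing step-size theorem also has three logarithms in the leading term. Corollary~\ref{cor:sample} has two with a constant step-size and one with a staged schedule, and that one is necessary.

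For $\varepsilon>1$ the gain is polynomial. The decreasing step-size error bound of~\cite{peng} contains a term of order $H^3/(\dm k)$, up to a logarithm. To certify accuracy $\varepsilon$ it therefore needs at least of order $\varepsilon N_\varepsilon$ transitions. At a fixed relative accuracy $\varepsilon/H$, this is $H^2/\dm$, whereas our leading term is $HL/\dm$. The bounds of~\cite{kaya} for categorical TD-learning likewise require $\alpha=O(1-\gamma)$.

In other respects~\cite{peng} is stronger. It covers importance-weighted off-policy updates, general reward distributions, time-uniform bounds, and data-driven step-sizes. Its hitting-time term also has one logarithm, where ours has two.

\subsection{Comparison with~\cite{liq} and~\cite{sharifnassab}}
For synchronous TD-learning, Theorem~\ref{thm:avg} removes the factor $\log^3k$ and the restriction $\varepsilon\le1$ from the sample count of~\cite{liq}, using averaging and the step-size $1/2$. For every $\alpha\in(0,1]$, \cite[Theorem~2]{sharifnassab} gives a variance-dependent floor for $\E\sum_sd(s)|x_k(s)|$, which is $O(H\sqrt\alpha)$ in the worst case. Theorem~\ref{thm:final} gives this worst-case order at each state separately, with Gaussian tails.

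\section*{Conclusion}
For every constant step-size, tabular TD-learning fluctuates no more than the Hoeffding bound allows for a mean of $1/\alpha$ independent returns. Along a trajectory, dependence adds a bias of order at most $\alpha H\log(e/\dm)$ and a hitting-time burn-in. These facts give the optimal leading term of the sample complexity, including its logarithm, over the full range of accuracies. We have not determined the optimal logarithms in the burn-in. The entropy estimate uses on-policy sampling, and its extension to off-policy trajectories remains open.

\appendix

\section{Proof of Lemma~\ref{lem:exc}}\label{app:exc}
Every transition satisfies $d(z^-)p_{z^-}(z)=d(z^+)p^*_{z^+}(z)$, and the factors $d$ cancel along a closed path. Hence an excursion of the reversed chain from $y$ to $y$ has the law of a forward excursion read backward. Its last transition is the first transition of the forward excursion, so $q_{y,y}(g)=p_y(g)$. The mean return time is $m(y,y)=1/d(y)\le\thit$.

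Conditioning on the first reversed step gives
\[
q_{y,y}(g)=p_y^*((1-\chi)g)+p_y^*(Qg),\qquad m(y,y)=1+p_y^*(h).
\]
Since $p_y^*$ and $p_y$ agree on loops, $p_y^*(Qg)=p_y(\chi g)$. Averaging over $y\sim d$ gives $\mu Q=\chi\mu$.

For $x\ne y$ in any finite irreducible chain, the mean commute time between $x$ and $y$ is $1/(d(x)\psi)$, where $\psi$ is the probability that an excursion from $x$ visits $y$~\cite[Chapter~2]{aldous}. By the first paragraph, $\psi$ is the same for the forward and reversed chains. Their commute times therefore agree, and $m(x,y)\le2\thit$. \qed

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
Let $F$ depend on the first $N$ selected marks. For a list $\eta$ of marks whose last transition is $f$, put $(x_\eta,y_\eta)=(f^-,f^+)$. For the empty list, put $(x_\emptyset,y_\emptyset)=(x,s)$. Set $\varphi=F$ on lists of length $N$, and define recursively on shorter lists
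\[
\varphi(\eta)=\log\kappa_{x_\eta,y_\eta}\big(e^{\varphi(\eta,\cdot)}\big),\qquad a(\eta)=\log q_{x_\eta,y_\eta}\big(e^{\varphi(\eta,\cdot)}\big),\qquad b(\eta)=\log q_{y_\eta,y_\eta}\big(e^{\varphi(\eta,\cdot)}\big).
\]
These functions are bounded by $\|F\|_\infty$, and $\varphi(\emptyset)=\log\E_{x,s}e^F$. By~\eqref{eq:kappa} and concavity of the logarithm,
\begin{align}
\alpha a(\eta)+(1-\alpha)b(\eta)\le\varphi(\eta).\label{eq:concave}
\end{align}
Let $\eta_l$ be the list selected before the $l$-th encounter, and put $C_0=1$. For every encounter, selected or not, define
\[
W_l=\varphi(\eta_l,M_l)-C_{l-1}a(\eta_l)-(1-C_{l-1})b(\eta_l)\quad\text{if }|\eta_l|<N,
\]
and $W_l=0$ otherwise. Let $W=\sum_{l\ge1}W_l$. The number of indices with $|\eta_l|<N$ depends only on the coins and has mean $N/\alpha$. Together with $|W_l|\le2\|F\|_\infty$, this justifies the exchanges of sums and averages below.

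\emph{First fix the coins.} The $T_l$ are then stopping times of the reversed chain, and $\eta_l$ is known at time $T_{l-1}$. Given the reversed chain up to that time, $M_l$ has law $q_{x_{\eta_l},y_{\eta_l}}$ if $C_{l-1}=1$, and law $q_{y_{\eta_l},y_{\eta_l}}$ otherwise. In both cases $e^{W_l}$ has conditional mean one. Hence $\E_{x,s}e^W=1$, and Jensen's inequality gives
\begin{align}
\E_{x,s}e^{\av W}\le1.\label{eq:jensen}
\end{align}

\emph{Now fix the trajectory.} Then $W_l$ is a function of $C_1,\ldots,C_{l-1}$, so $\alpha\av W=\av{\sum_lC_lW_l}$. Let $\eta^i$ be the list of the first $i$ selected marks. Let $C^i$ be the coin of the first encounter after the $i$-th selection, with $C^0=C_1$. The encounter $l$ of the $(i+1)$-st selection satisfies $C_{l-1}=C^i$. Therefore
\[
\sum_lC_lW_l=\sum_{i=0}^{N-1}\big\{\varphi(\eta^{i+1})-C^ia(\eta^i)-(1-C^i)b(\eta^i)\big\}.
\]
With the trajectory fixed, $C^i$ is a Bernoulli$(\alpha)$ variable independent of $\eta^i$. Averaging over the coins and using~\eqref{eq:concave}, we obtain
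\[
\alpha\av W\ge\sum_{i=0}^{N-1}\av{\varphi(\eta^{i+1})-\varphi(\eta^i)}=\av F-\varphi(\emptyset).
\]
Substituting this in~\eqref{eq:jensen} proves the inequality. The extensions follow by dominated and monotone convergence. \qed

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
We may assume $\gamma>0$, since otherwise $\omega=0$. Put $\tilde\mu=(1+\beta\chi)\mu$ and $\mu'=\gamma H\mu$. From $\mu\Pi=\mu$, $\mu Q=\chi\mu$, and $H=1+\gamma H$, we get
\[
H\tilde\mu=\tilde\mu+\mu'\Pi+\beta\mu'Q.
\]
Compare this term by term with~\eqref{eq:balance}. The log-sum inequality gives
\begin{align}
\KL(\nu\|H\tilde\mu)\le\KL(p_s\|\tilde\mu)+\KL(\omega\Pi\|\mu'\Pi)+\beta\,\KL(\omega Q\|\mu'Q).\label{eq:logsum}
\end{align}
The three terms satisfy
\begin{align*}
\KL(p_s\|\tilde\mu)&\le\log(1/d(s)),\\
\KL(\omega\Pi\|\mu'\Pi)&=\KL(\omega^+\|\gamma Hd)=\KL(\omega\|\mu')-\KL(\omega\|\bar\omega),\\
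\KL(\omega Q\|\mu'Q)&\le\KL(\chi\omega\|\chi\mu').
\end{align*}
The first line uses $\tilde\mu\ge d(s)p_s$. The second uses the disjoint supports of the $p_y$ and the identity $\bar\omega(z)/\mu'(z)=\omega^+(z^+)/(\gamma Hd(z^+))$. The third is the data-processing inequality, since the rows of $Q$ are probability measures at non-loops and vanish at loops.

Because $(1+\beta\chi)(1-\alpha\chi)=1$, we have $(1+\beta\chi)\omega=\gamma\nu$ and $\omega/\mu'=\nu/(H\tilde\mu)$. Hence
\[
\KL(\omega\|\mu')+\beta\,\KL(\chi\omega\|\chi\mu')=\gamma\,\KL(\nu\|H\tilde\mu).
\]
Inserting these relations in~\eqref{eq:logsum} yields
\[
\KL(\omega\|\bar\omega)\le\log(1/d(s))-(1-\gamma)\KL(\nu\|H\tilde\mu).
\]
The mass of $\nu$ is $H$ and that of $\tilde\mu$ is at most $1+\beta\le2$, so $\KL(\nu\|H\tilde\mu)\ge-H\log2$. Thus $\KL(\omega\|\bar\omega)\le\log(2/d(s))\le L_0$.

Since $\omega$ and $\bar\omega$ have equal mass, the inequality $\log t\ge2(1-t^{-1/2})$ gives $\sum_z(\sqrt{\omega(z)}-\sqrt{\bar\omega(z)})^2\le L_0$. The second claim follows from the Cauchy--Schwarz inequality and the identity
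\[
\omega-\bar\omega=(\sqrt\omega-\sqrt{\bar\omega})^2+2\sqrt{\bar\omega}\,(\sqrt\omega-\sqrt{\bar\omega}).
\]
\qed

\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}
If $\alpha L_0>1/8$, the claim follows from $|G-V^\pi(s)|\le2H$. Assume $\alpha L_0\le1/8$, so that $\beta\le8\alpha/7$ and $2\beta\sqrt{L_0}\le2/7$.

First let $x=s$. Since $f_{i+1}^-=f_i^+$, telescoping gives $\E_{s,s}G-V^\pi(s)=\nu(\xi)$. We have $|\xi|\le2H$ everywhere. On loops, $|\xi(z)|=|r(z)-(1-\gamma)V^\pi(z^-)|\le2$. Put $\Xi=\nu(\xi^2)$.

Let $\zeta(z)=u(z^-)\xi(z)$, where $u:\mathcal S\to[-1,1]$ is arbitrary. Then $p_y(\zeta)=0$ for every $y$, so~\eqref{eq:balance} gives $\nu(\zeta)=\beta\omega(Q\zeta)$. By Lemma~\ref{lem:exc},
\[
|p_y^*(Q\zeta)|=|p_y(\chi\zeta)|=|p_y((1-\chi)\zeta)|\le2,
\]
and hence $|\bar\omega(Q\zeta)|\le2H$. By Jensen's inequality, Lemma~\ref{lem:exc}, and~\eqref{eq:balance},
\[
\bar\omega((Q\zeta)^2)\le\bar\omega(Q(\xi^2))\le(\omega\Pi)(\xi^2)\le\Xi.
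\]
Lemma~\ref{lem:entropy} with $g=Q\zeta$ now gives
\begin{align}
|\nu(\zeta)|\le\Gamma:=\beta\big(2H+2HL_0+2\sqrt{L_0\Xi}\big).\label{eq:Gamma}
\end{align}

Next we bound $\Xi$. By convexity,
\[
(V^\pi(z^-)+\xi(z))^2=\big((1-\gamma)Hr(z)+\gamma V^\pi(z^+)\big)^2\le H+\gamma V^\pi(z^+)^2.
\]
Equivalently,
\[
\xi(z)^2\le H+\big\{\gamma V^\pi(z^+)^2-V^\pi(z^-)^2\big\}-2V^\pi(z^-)\xi(z).
\]
Integrate this against $\nu$. The term in braces telescopes to $-V^\pi(s)^2\le0$. The last term contributes at most $2H\Gamma$, by~\eqref{eq:Gamma} with $u=V^\pi/H$. Thus $\Xi\le H^2+2H\Gamma\le(H+\Gamma)^2$.

Substituting in the definition of $\Gamma$ gives $\Gamma\le6\beta HL_0+\frac27\Gamma$, so $\Gamma\le10\alpha HL_0$. Taking $u=1$ in~\eqref{eq:Gamma} shows that $|\E_{s,s}G-V^\pi(s)|\le10\alpha HL_0$.

For general $x$, the laws $\kappa_{x,s}$ and $\kappa_{s,s}$ differ by at most $\alpha$ in total variation, and the later selected marks follow the same kernel. Hence $|\E_{x,s}G-\E_{s,s}G|\le2\alpha H$, and the claim follows. \qed

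\section{Proof of Lemma~\ref{lem:life}}\label{app:life}
Put $t_*=2\thit$ and $R=\sum_{i\ge0}\gamma^i\ell_i$. With $w_l=\gamma^{C_1+\cdots+C_{l-1}}(T_l-T_{l-1})$, we have $\sum_j\gamma^{N_j}=\sum_lw_l$ and $R=\sum_lC_lw_l$. For a fixed trajectory, $w_l$ is a function of $C_1,\ldots,C_{l-1}$. Therefore
\begin{align}
\av R=\alpha\Lambda.\label{eq:RL}
\end{align}

\emph{The mean of $R$.} By~\eqref{eq:kappa}, the conditional mean of $\ell_{i+1}$ given $f_i$ is at most $1/\dm+\alpha h(f_i)$. Also $\E_{s,s}\ell_0=1/d(s)$. Hence
\[
\E_{s,s}R\le H/\dm+\gamma\alpha\nu(h)=H/\dm+\beta\omega(h).
\]
Lemma~\ref{lem:exc} gives $0\le h\le t_*$ and $\bar\omega(h)\le H/\dm$. By Lemma~\ref{lem:entropy},
\[
\omega(h)\le\bar\omega(h)+L_0t_*+2\sqrt{L_0t_*\bar\omega(h)}\le2H/\dm+2L_0t_*.
\]
Let $c_1=\max_{x,s}\E_{x,s}R$, which is at most $Ht_*$ and so is finite. Applying~\eqref{eq:kappa} to the first selected mark gives $c_1\le\alpha(t_*+c_1)+(1-\alpha)\max_s\E_{s,s}R$. Since $\beta\le8\alpha/7\le1/7$,
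\[
c_1\le\beta t_*+(1+2\beta)H/\dm+2\beta L_0t_*\le c.
\]

\emph{An exponential moment of $R$.} The hitting time $\tau$ in the definition of $q_{x,y}$ satisfies $\tau^j\le j\sum_{i=0}^{\tau-1}(\tau-i)^{j-1}$. The Markov property and induction give $\E\tau^j\le j!\,m(x,y)t_*^{j-1}$ for $j\ge1$. Let $\theta=1/(2(c+t_*))$. Summing the exponential series gives
\begin{align}
\E[e^{\theta'\tau}-1]\le\frac{\theta'm(x,y)}{1-\theta t_*}\qquad\text{for }0\le\theta'\le\theta.\label{eq:kac}
\end{align}
Let $R_N=\sum_{i<N}\gamma^i\ell_i$ and $K_N=\max_{x,s}\E_{x,s}e^{\theta R_N}$, which is finite by~\eqref{eq:kac}. We have
\[
e^{\theta R_N}-1=\sum_{i<N}\big(e^{\theta\gamma^i\ell_i}-1\big)\exp\Big(\theta\sum_{i<j<N}\gamma^j\ell_j\Big).
\]
Given the selected marks up to index $i$, the last factor has mean at most $K_N$. By~\eqref{eq:kappa} and~\eqref{eq:kac}, the first factor has mean at most $\theta\gamma^i\E_{x,s}\ell_i/(1-\theta t_*)$. Thus $K_N-1\le K_N\theta c/(1-\theta t_*)$, which rearranges to $K_N\le1+2\theta c$. Letting $N\to\infty$ gives $\E_{x,s}e^{\theta R}\le e^{2\theta c}$.

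Finally, $\theta R$ is the increasing limit of the bounded functions $\theta\min\{R_N,N\}$. Lemma~\ref{lem:transfer} and~\eqref{eq:RL} give $\E_{x,s}e^{\theta\Lambda}\le e^{2\theta c/\alpha}$, and the claim follows from Markov's inequality. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The states are the pairs $(i,\sigma)$ with $1\le i\le n/2$ and $\sigma=\pm1$. There is one action, and the reward at $(i,\sigma)$ is $\sigma$. Fix $\vartheta\in(0,1]$. In problem $j\in\{0,\ldots,n/2\}$, put $\vartheta_i=\vartheta\mathbf 1\{i=j\}$. From $(i,\sigma)$, the chain moves to a uniformly random state with probability $1/(2H)$, moves to $(i,-\sigma)$ with probability $(1+\vartheta_i)/(4H)$, and otherwise stays.

The transition matrix is symmetric with entries at least $1/(2nH)$. Hence $d$ is uniform and $\thit\le2nH$. Substitution in the Bellman equation shows that
\[
V^\pi(i,\sigma)=\frac{\sigma H}{1+\gamma+\gamma\vartheta_i/2}.
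\]

\emph{First claim.} In problem $0$, we have $|V^\pi|=1/(1-\gamma^2)$ at every state and $P^\pi V^\pi=\gamma V^\pi$. Thus $p_y(\xi^2)=v:=\gamma^2/(1-\gamma^2)$ for all $y$. Let $\Sigma_k$ be the covariance matrix of $x_k$. Conditioning on $z_k$ in~\eqref{eq:system}, and using $\E x_k\to0$, we get
\[
\Sigma_{k+1}=\E[A_k\Sigma_kA_k^\top]+{\rm Cov}\big(A_k\E x_k+\alpha\xi(z_k)e_{s_k}\big)\succeq A\Sigma_kA^\top+\Big(\frac{\alpha^2v}n-o(1)\Big)I.
\]
Since $A$ is nonnegative, $[A^i(A^i)^\top]_{ss}\ge[A]_{ss}^{2i}$. Since $[P^\pi]_{ss}\ge\gamma$, we have $1-[A]_{ss}\le\alpha(1-\gamma^2)/n$. Iterating the recursion gives
\[
\liminf_{k\to\infty}[\Sigma_k]_{ss}\ge\frac{\alpha^2v}{n(1-[A]_{ss}^2)}\ge\frac{\alpha v}{2(1-\gamma^2)}=\frac{\alpha\gamma^2H^2}{2(1+\gamma)^2}\ge\frac{\alpha H^2}{18}.
\]

\emph{Second claim.} Take $\vartheta=25\varepsilon/H$. The value functions of any two problems differ in the max-norm by at least
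\[
\frac{H\gamma\vartheta}{2(1+\gamma)(1+2\gamma)}\ge\frac{H\vartheta}{12}>2\varepsilon.
\]
Let $\PP_j$ be the law of the data in problem $j$, and $E_j$ the event that the estimate is within $\varepsilon$ of the value function of that problem. These events are disjoint and $\PP_j[E_j]\ge1-\delta$. Hence $\PP_0[E_j]\le2\delta/n$ for some $j\ge1$. For this $j$, data processing gives
\[
\KL(\PP_j\|\PP_0)\ge(1-\delta)\log\frac n{2\delta}-\log2\ge\frac12\log\frac n{2\delta},
\]
where we used $\delta\le1/8$ and $n/(2\delta)\ge8$.

Problems $j$ and $0$ differ only at the states $(j,\pm1)$. Put $t=1/(4H)\le1/8$. At these states, the divergence between the transition laws is at most the chi-squared divergence between the laws of the three possible moves, which is
\[
(\vartheta t)^2\Big(\frac1t+\frac1{1-3t}\Big)\le\frac{\vartheta^2}{2H}.
\]
In both observation models, each transition starts at one of these states with probability $2/n$. The chain rule gives $\KL(\PP_j\|\PP_0)\le k\vartheta^2/(nH)=625k\varepsilon^2/(nH^3)$. Combining the two bounds with $\dm=1/n$ proves the claim. \qed

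\end{document}
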